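# Generating Ordered Solutions for Matrix-Chain Multiplication in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We present algorithms that generate the parenthesizations of a chain of $n-1$ matrices in non-decreasing order of cost. The existing methods search an explicit AND/OR DAG of size $\Theta(n^3)$, although one optimal parenthesization can be found in $O(n\log n)$ time. We close this gap up to polylogarithmic factors. For the standard cost and positive integer dimensions at most $W$, our deterministic word-RAM algorithm spends $O(n\log^c(nW))$ time on preprocessing and $O(\log^c(nW))$ time on each solution, where $c$ is an absolute constant. Each solution is reported with its cost, in an implicit form from which any of its splits can be read in polylogarithmic time. The algorithm rests on a cost-ordered tree that contains every parenthesization exactly once. This tree exists for every multiplication cost that is symmetric and monotone in the three dimensions. For such costs, if they can be evaluated in constant time, it yields explicit solutions in $O(n)$ time each after $O(n^2)$ preprocessing.

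## 1. Introduction

A dynamic program can usually be viewed as an AND/OR DAG, whose OR nodes choose a decomposition and whose AND nodes combine subproblems (Martelli & Montanari, 1973). Its cost function seldom captures everything that matters. It is therefore useful to have the solutions in order of cost, so that other criteria can be applied to the best few. Ghosh, Sharma, Chakrabarti, and Dasgupta (2012) studied this problem for explicit AND/OR structures. Their algorithms, ASG and LASG, derive each solution from an earlier one by a *swap option*.

One of their test domains is *matrix-chain multiplication*, and it shows the limit of working with an explicit structure. For 100 matrices, they report less than 0.7 seconds for generating twenty solutions and more than 150 seconds for constructing the DAG. The other general methods also need this DAG. They include bottom-up evaluation (Elliott, 2007; Eppstein, 2014) and its lazy version (Huang & Chiang, 2005). The algorithm of Eppstein (1998) spends only logarithmic time on each ordered solution, but it applies to dynamic programs that are shortest path problems.

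For a single optimal solution the DAG can be avoided. Yao (1982) gave an $O(n^2)$ algorithm, and Hu and Shing (1982, 1984) gave an $O(n\log n)$ algorithm, whose proof was revisited by Schwartz and Weiss (2019). Le and Gusfield (2021) simplified the quadratic method and extended it to monotone costs. These algorithms discard almost all parenthesizations by exchange arguments, and the second best solution may be among those discarded. We are not aware of an earlier subcubic algorithm for ranking the solutions.

In this paper we arrange the exchanges so that they can be undone one at a time, with exactly one route to each solution. We obtain two algorithms.

a. The *basic* algorithm handles every symmetric monotone cost. It generates $k$ explicit solutions in $O(n^2+kn)$ time.

b. The *lazy* algorithm handles the standard cost with integer dimensions at most $W$. It generates $k$ implicit solutions in $O((n+k)\log^c(nW))$ time, which is optimal up to the polylogarithmic factor.

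Neither algorithm needs $k$ in advance.

Several ingredients come from earlier work. The bridges, cones and thresholds used below are those of Hu and Shing and of Yao, and the first two terms follow Le and Gusfield. Hurtado and Noy (1999) arranged unweighted triangulations in a tree by inserting vertices. Describing solutions by their deviations from an optimal one is standard (Lawler, 1972; Eppstein, 1998). The distinction between *native* swap options and those inherited from the parent solution is taken from LASG. Our contributions are the cost-ordered tree and the output-sensitive listing of the children of a node in it.

Section 2 gives the definitions. Section 3 presents the tree and the basic algorithm, and Section 4 presents the lazy algorithm. Section 5 concludes. The longer proofs are in the appendices.

## 2. Definitions

We place the $n\ge3$ dimensions of the chain, in order, as weights on the vertices of a convex polygon. Parenthesizations correspond to triangulations of this polygon. A triangle with weights $x,y,z$ costs $f(x,y,z)$, and the cost of a triangulation is the sum over its triangles. Throughout, $f$ is symmetric and non-decreasing in each argument. The *standard cost* is $f(x,y,z)=xyz$.

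We number the vertices so that $w_1\le\dots\le w_n$, and call $u$ *lighter* than $v$ if $u<v$. A *flip* replaces a diagonal by the other diagonal of the quadrilateral formed by its two triangles.

**Definition 2.a [Skeleton]** For $j\ge3$, let $P_j$ be the polygon spanned by the vertices $1,\dots,j$. A *skeleton of level $j$* is a triangulation of $P_j$. In a skeleton, the *apex* of a side of $P_j$ is the third vertex of the triangle on that side. The apex is *light* if it is lighter than both ends of the side. □

**Definition 2.b [Bridge and Spine]** A *bridge* is a side of some $P_j$. It is *terminal* if it is a side of $P_n$. For $m\ge4$, the two neighbours $u,v$ of $m$ in $P_m$ form a side $\beta_m=uv$ of $P_{m-1}$. The *children* of $\beta_m$ are $um$ and $mv$. The bridges thus form three binary trees, rooted at the sides of $P_3$.

A vertex $m$ lies *below* a bridge $\gamma$ if $\beta_m$ is $\gamma$ or a descendant of $\gamma$. These vertices form an arc between the ends of $\gamma$ and are heavier than both ends. We also apply the words ancestor and descendant to $m$, meaning $\beta_m$.

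The bridges that leave a vertex $u$ in a given direction around the polygon form a downward path, called a *spine* of $u$. Every bridge lies on two spines, so the total length of the spines is $O(n)$. □

**Definition 2.c [Completion Cost]** For a bridge $\gamma=uv$ we define a number $C_\gamma$ and a function $E_\gamma$, and we put $F_\gamma(t)=f(t,w_u,w_v)+E_\gamma(t)$. If $\gamma$ is terminal, then $C_\gamma=E_\gamma(t)=0$. If $\gamma=\beta_m$, then

$$
\begin{aligned}
C_\gamma&=f(w_u,w_v,w_m)+E_{um}(w_v)+E_{mv}(w_u),\\
G_\gamma(t)&=F_{um}(t)+F_{mv}(t)-f(t,w_u,w_v),\\
E_\gamma(t)&=\min\{C_\gamma,\,G_\gamma(t)\}.
\end{aligned}
$$

The bridge is *open at $t$* if $G_\gamma(t)<C_\gamma$, and *closed at $t$* otherwise. Terminal bridges are always closed. □

Here $t$ stands for the weight of the apex. The two terms of the minimum correspond to keeping $\gamma$ as a diagonal and to joining $m$ to the apex.

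**Property 2.1** *The function $F_{uv}$ is non-decreasing, and $uv$ is closed at every $t\ge\min\{w_u,w_v\}$.*

**Definition 2.d [Value]** The *value* $V(S)$ of a skeleton $S$ of level $j$ is the cost of its triangles plus $\sum_\gamma E_\gamma(t_\gamma)$. The sum is over the sides of $P_j$, and $t_\gamma$ is the weight of the apex of $\gamma$. At level $n$ the value is the cost. □

### 2.1 Example

Consider four matrices with dimensions $2,6,3,5,4$. In this example we name the vertices by their weights. The first skeleton is the triangle $2,3,4$, of cost 24.

Vertex 5 lies below the side $\{3,4\}$, for which $C=60$ and $G(t)=23t$. This side has apex 2 and is open. Vertex 6 lies below the side $\{2,3\}$, for which $C=36$ and $G(t)=24t$. This side has apex 4 and is closed. The value of the skeleton is $24+46+36=106$.

## 3. Generating Ordered Solutions for Symmetric Monotone Costs

We build triangulations by inserting the vertices from the lightest to the heaviest. Each insertion is described by a label.

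**Definition 3.e [Label]** Let $S$ be a skeleton of level $m-1$ in which $\beta_m=uv$ has apex $z$, where $u,m,v$ are in clockwise order. Let $u=a_0,a_1,\dots$ be the neighbours of $z$ met on turning around $z$ from $u$ away from $v$. Define $v=b_0,b_1,\dots$ symmetrically. The labels and the resulting skeletons of level $m$ are as follows.

a. The label *ear* adds the triangle $uvm$.

b. The label $(0,0)$ replaces $zuv$ by $zum$ and $zmv$.

c. The label $(i,j)$ exists if $a_1,\dots,a_i,b_1,\dots,b_j$ exist and are all heavier than $z$. Its skeleton is obtained from that of $(0,0)$ by flipping $za_0,\dots,za_{i-1}$ and $zb_0,\dots,zb_{j-1}$, in this order. □

**Definition 3.f [Default Run]** The *default* label is $(0,0)$ if $\beta_m$ is open at $w_z$, and ear otherwise. The *default run* of a skeleton $S$ of level $\ell$ is the sequence $S=S_\ell,\dots,S_n$ obtained by using default labels. □

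We join ear to $(0,0)$, $(i,0)$ to $(i+1,0)$, and $(i,j)$ to $(i,j+1)$, whenever these labels exist. This gives a tree of labels, which we root at the default label. Every edge of this tree is a single flip.

**Definition 3.g [State and Swap Option]** A *state* is either $P_3$ or a skeleton whose last label is not the default. Its *solution* is the last skeleton of its default run. A state of level $\ell$ has the following *swap options*.

a. A *continuation* replaces the label of $\ell$ by a child label. There are at most two continuations, and $P_3$ has none.

b. The *toggle at $m$*, for $m>\ell$, exchanges ear and $(0,0)$ in $S_m$. We also call it the toggle of $\beta_m$. It is *closing* if it produces the ear, and *opening* otherwise.

c. A *shift at $m$*, for $m>\ell$, replaces a default label $(0,0)$ in $S_m$ by $(1,0)$ or $(0,1)$. It flips an edge $zu$ into an edge $ma$, where $u$ is an end of $\beta_m$. We call $zu$ its *pivot*, $um$ its *moved bridge*, and $a$ its *far vertex*.

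The result of a swap option is a state, of level $\ell$ in the first case and of level $m$ in the others. The *increment* of the option is the change in value. □

**Theorem 3.1** *Every triangulation of $P_n$ is the solution of exactly one state, and its cost is the value of that state. The swap options form a tree on the states, rooted at $P_3$, and every increment is non-negative.*

Property 2.1 and Theorem 3.1 are proved in Appendix A.

### 3.1 Basic Algorithm

---
**Algorithm 1:** Basic generation

1. Tabulate $E_\gamma(w_z)$ for all bridges $\gamma$ and all vertices $z$. Let $S=P_3$ and create an empty priority queue.
2. Compute the default run of $S$ and report its solution.
3. Arrange the swap options of $S$ in a binary heap by increment. Put the top option, if any, in the queue. The key of an option is the value of the state it produces.
4. If the queue is empty, stop. Otherwise remove an option of minimum key, and put its children in its own binary heap into the queue.
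5. Let $S$ be the state produced by the removed option, and go to Step 2.
---

### 3.2 Working of the Basic Algorithm

In the example of Section 2.1, the root has value 106. Its toggles at 5 and at 6 produce states of values 120 and 190. The state of value 120 has a toggle at 6, which produces the value 180. That state has one continuation, which produces the value 258. The five parenthesizations are reported in the order $106,120,180,190,258$.

### 3.3 Complexity Analysis

**Theorem 3.2** *Let $f$ be symmetric and non-decreasing, and suppose that evaluating $f$ and adding, subtracting or comparing costs take constant time. After $O(n^2)$ preprocessing, Algorithm 1 generates all triangulations explicitly, without repetition and in non-decreasing order of cost, in $O(n)$ time each.*

**Proof: [Theorem 3.2]** The algorithm is a best first traversal of the tree of Theorem 3.1, with the children of each state arranged in a heap. The table has $O(n^2)$ entries, each computed in constant time.

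We store skeletons with the adjacencies of their triangles. A default insertion, a flip and the evaluation of an increment then take constant time. A state has at most $3n$ options, and Step 5 replays a part of one default run. After $k\le4^n$ solutions the queue has $O(k)$ entries, so a queue operation takes $O(\log k)=O(n)$ time. □

## 4. Lazy Generation for the Standard Cost

From now on $f(x,y,z)=xyz$ and the weights are integers in $[1,W]$. We use a word RAM with words of $\Omega(\log(nkW))$ bits, where $k$ is the number of solutions generated. The notation $\tilde O$ hides a fixed power of $\log(nW)$.

Algorithm 1 spends its time on computing whole default runs. A flip changes only a part of the run, and most swap options can be taken over from the parent.

**Definition 4.h [Native Swap Options]** Let a state of level $\ell$ be produced by a flip in a quadrilateral $Q$. Its *native* options are:

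a. its continuations;

b. its options at vertices below those edges of $Q$ that are sides of $P_\ell$;

c. its shifts whose pivot is an edge of $Q$.

Its other options are *inherited*. For the root we take $Q=P_3$, so that all options are native. □

**Lemma 4.1** *The inherited options of a state of level $\ell$ are exactly those options of its parent, at vertices $m>\ell$, that satisfy neither (b) nor (c). Their increments are unchanged.*

A state may have $\Theta(n)$ native options, so we need to find the cheap ones without examining the others. We store a state as a *handle*, described in Appendix B. The handle of a child is obtained from that of its parent in $\tilde O(1)$ time.

**Lemma 4.2** *After $\tilde O(n)$ preprocessing, the following holds. Suppose we are given the handle of a state, a bound $\sigma$, and the inherited options of increment at most $\sigma$. Then the list $L$ of all its options of increment at most $\sigma$ can be computed in $\tilde O(1+|L|)$ time.*

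Both lemmas are proved in Appendix C.

### 4.1 Lazy Algorithm

The following procedure finds the solutions whose cost exceeds the optimum by at most $\Delta$. It stops once it has found at least $K$ of them.

---
**Algorithm 2:** Bounded generation with parameters $\Delta$ and $K$

Record the root and call Visit$(P_3,\Delta)$. The procedure Visit$(S,\sigma)$ is:

1. Extract from the list of the parent, if any, the inherited options of $S$ with increment at most $\sigma$.
2. Complete them to the list $L$ by Lemma 4.2.
3. Record the states produced by the options in $L$. If at least $K$ states have been recorded, terminate the algorithm.
4. Build a range tree on $L$.
5. For each option in $L$, with result $S'$ and increment $\delta$, call Visit$(S',\sigma-\delta)$.
---

In Step 4, an option at $m$ is a point with four coordinates: the number $m$, the position of $m$ on the polygon, a code for the pivot (a dummy code if there is none), and the increment. By Lemma 4.1, Step 1 consists of a constant number of orthogonal range queries.

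### 4.2 Complexity Analysis and Comparison

**Theorem 4.1** *For the standard cost and integer dimensions in $[1,W]$, all parenthesizations can be generated without repetition and in non-decreasing order of cost, with $\tilde O(n)$ preprocessing and worst-case delay $\tilde O(1)$. Each is reported as its cost and a handle. Given the handle and a subchain that occurs in the parenthesization, the position at which that subchain is split can be found in $\tilde O(1)$ time.*

**Proof: [Theorem 4.1]** Increments are non-negative, so Algorithm 2 records every state within $\Delta$ of the optimum unless it terminates early. A visit takes $\tilde O(1+|L|)$ time, and each member of $L$ gives a new state. Since $|L|\le3n$, one run takes $\tilde O(n+K)$ time.

To find $K$ cheapest solutions, use binary search for the least integer $\Delta\in[0,nW^3]$ at which at least $K$ states are recorded. If there is none, the run with $\Delta=nW^3$ finds all solutions. Otherwise take all solutions within $\Delta-1$, and fill up with other solutions from the run with $\Delta$. Radix sort them by cost. This takes $\tilde O(n+K)$ time.

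We keep one permanent tree of all states ever recorded, in which a child is indexed by its swap option. A state is therefore recognized when it occurs in a later run.

The preprocessing schedules $n$ cheapest solutions for output. Suppose that $K\ge n$ cheapest solutions have been scheduled. We compute $2K$ cheapest solutions, discard those already scheduled, and schedule the $K$ cheapest of the rest, or all of them if fewer remain. No unscheduled solution is cheaper than these. This round takes $\tilde O(K)$ time, and we spread it evenly over the output of the previous batch, which has at least $K/2$ members. The process ends when all solutions have been scheduled.

A split is a triangle on a given edge of the solution, so the last claim follows from Lemma B.2. □

Table 1 compares the bounds for $k$ solutions.

| Method | Time | Cost function |
|---|---|---|
| Bottom-up (Eppstein, 2014) | $O(kn^3)$ | arbitrary |
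| Lazy bottom-up (Huang & Chiang, 2005) | $O(n^3+kn\log k)$ | arbitrary |
| Theorem 3.2, explicit output | $O(n^2+kn)$ | symmetric, monotone |
| Theorem 4.1, implicit output | $\tilde O(n+k)$ | standard, integer dimensions |

Table 1: Time for generating $k$ ordered solutions

## 5. Conclusion

We have shown that the parenthesizations of a matrix chain can be ranked without constructing the AND/OR DAG. For the standard cost and polynomially bounded dimensions, the first $n$ solutions are obtained in implicit form within a polylogarithmic factor of the time needed to read the input. The results are theoretical: we have not implemented the algorithms or optimized the logarithmic factors. We leave open whether the dependence on $W$ can be removed, and whether polylogarithmic delay after quadratic preprocessing is possible for all symmetric monotone costs.

## Appendix A. Proof of Correctness of the Solution Tree

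**Proof: [Property 2.1]** We use induction from the terminal bridges, for which both claims are clear. For $\gamma=\beta_m=uv$,

$$F_\gamma(t)=\min\{f(t,w_u,w_v)+C_\gamma,\ F_{um}(t)+F_{mv}(t)\},$$

which is non-decreasing. Let $u<v$ and $t\ge w_u$. By induction, $um$ is closed at $t$ and at $w_v$. Hence $C_\gamma=C_{um}+F_{mv}(w_u)$, and

$$G_\gamma(t)=C_{um}+F_{mv}(t)+f(t,w_u,w_m)-f(t,w_u,w_v)\ge C_\gamma .\qquad\square$$

Since $E_\gamma\le C_\gamma$, the term $E_\gamma$ cannot decrease when the apex of $\gamma$ is replaced by a vertex that is not light. If the old apex was not light either, the term is unchanged.

**Lemma A.1** *Every skeleton $T$ of level $m\ge4$ arises from exactly one skeleton $S$ of level $m-1$ and exactly one label.*

**Proof: [Lemma A.1]** If $m$ has two neighbours in $T$, the label must be ear, and $S$ is obtained by deleting $m$.

Otherwise let the neighbours of $m$, in order, be $u,y_1,\dots,y_r,v$. The label $(i,j)$ gives $m$ the neighbours $u,a_1,\dots,a_i,z,b_j,\dots,b_1,v$. Among the inner ones $z$ is the lightest. So $z$ must be the lightest of $y_1,\dots,y_r$, which determines $i$ and $j$. Moreover, $S$ must triangulate the polygon $u,y_1,\dots,y_r,v$ by the fan from $z$, and must agree with $T$ elsewhere. For this $S$ the label $(i,j)$ exists and produces $T$. □

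**Lemma A.2** *A default insertion preserves the value. Passing from a label to a child label does not decrease it.*

**Proof: [Lemma A.2]** Let $\gamma=\beta_m=uv$ have apex $z$, and put $t=w_z$. The ear changes the value by $C_\gamma-E_\gamma(t)$.

The label $(0,0)$ changes it by $G_\gamma(t)-E_\gamma(t)$, plus the change in the terms of $zu$ and $zv$ if these are sides. Their new apex is $m$, so that change is non-negative. It is zero if $z$ is a light apex of $\gamma$, which holds whenever $\gamma$ is open at $t$. This proves the first claim, and the second claim for toggles.

Every other step replaces two triangles $mzb$ and $zba$ by $mza$ and $mba$, where $a>z$ and $m>b$. We compare the terms as follows.

a. The triangle $mza$ costs at least as much as $zba$.

b. The triangle $mba$ costs at least as much as $mzb$. If $mb$ is a side, we include its term $E_{mb}$ and use $F_{mb}(w_a)\ge F_{mb}(w_z)$.

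c. If $ba$ or $az$ is a side, its new apex is $m$, so its term does not decrease.

The edge $zm$ is a diagonal, and no other term changes. □

**Proof: [Theorem 3.1]** By Lemma A.1, a triangulation has a unique sequence of labels. Cutting this sequence after its last non-default label gives the unique state having that solution. By Lemma A.2, the value of the state is the cost of the solution.

Consider a state other than $P_3$, and replace its last label by the parent label. If that label is not the default, we obtain a state, of which the given state is a continuation. Otherwise we delete all trailing default labels and obtain a state, from which the given state arises by a toggle or a shift. In either case this is the only possible predecessor. Repeating the step leads to $P_3$. The increments are non-negative by Lemma A.2. □

We shall often use the following consequence of Property 2.1.

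**Property A.1** *A default insertion destroys a triangle only by splitting an open side opposite to its lightest vertex. Hence, under default insertions, a side with a light apex keeps that apex, and a side without a light apex never acquires one.*

## Appendix B. Data Structures

We use the following standard tools.

a. *Heavy paths* (Sleator & Tarjan, 1983). Every downward path of bridges is a union of $O(\log n)$ intervals of heavy paths. The subtrees hanging off the heavy paths have total size $O(n\log n)$.

b. *Path copying* (Driscoll, Sarnak, Sleator, & Tarjan, 1989). A balanced tree can be updated in logarithmic time while all earlier versions are retained.

c. *Range trees* (Bentley, 1980). For $N$ points in fixed dimension, after $N\log^{O(1)}N$ preprocessing, the $r$ points in a box can be reported in $(1+r)\log^{O(1)}N$ time. The same holds if each point carries a linear function and we also require its value at a given $t$ to be at most a given $\sigma$. For this, half-plane reporting (Chazelle, Guibas, & Lee, 1985) is used on the last level. A query may be stopped after any number of answers. Insertions can be supported in amortized polylogarithmic time (Bentley & Saxe, 1980).

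### B.1 Completion Costs

All arguments $t$ are now non-negative integers. For $\beta_m=uv$ put

$$B_m=w_uw_m+w_mw_v-w_uw_v\ \ge\ w_m\max\{w_u,w_v\}.$$

Then $G_{\beta_m}(t)=tB_m+E_{um}(t)+E_{mv}(t)$. By induction, each $E$ is non-decreasing and each $G$ is strictly increasing, and both vanish at 0. So $\beta_m$ is open exactly when $t<s_m$, for an integer *threshold* $s_m\ge1$. Using range minima on the heavy paths, we can find the first bridge closed at $t$ on any downward path in $\tilde O(1)$ time.

Let $X$ be a set of vertices below $\gamma$ that is closed under taking ancestors below $\gamma$. Its *frontier* consists of the topmost bridges of the subtree of $\gamma$ that are not of the form $\beta_m$ with $m\in X$. Put

$$\Lambda_X(t)=t\sum_{m\in X}B_m+\sum_{\gamma'\text{ in the frontier}}C_{\gamma'}.$$

Unfolding the recurrence gives $E_\gamma(t)=\min_X\Lambda_X(t)$. The minimum is attained by

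$$X_\gamma(t)=\{m:\text{ all bridges from }\gamma\text{ down to }\beta_m\text{ are open at }t\}.$$

Let $R_\gamma(t)=\sum_{m\in X_\gamma(t)}B_m$.

For $t\le t'$ we have $X_\gamma(t')\subseteq X_\gamma(t)$. Let $D$ be the set of topmost vertices of the difference. Evaluating $\Lambda_{X_\gamma(t')}$ at $t$ gives

$$E_\gamma(t')-E_\gamma(t)=(t'-t)R_\gamma(t')+\sum_{q\in D}\bigl(C_{\beta_q}-G_{\beta_q}(t)\bigr).\tag{1}$$

By the proof of Lemma A.2, the toggle of a side $\gamma$ with a light apex of weight $t$ has increment $|C_\gamma-G_\gamma(t)|$. Thus, if $\gamma$ has such an apex, *the summands in (1) are increments of closing toggles*.

The same proof shows that a shift with pivot $zu$, moved bridge $um$ and far vertex $a$ has increment

$$\delta=w_mw_u(w_a-t)+t\,w_a(w_m-w_u)+\bigl(E_{um}(w_a)-E_{um}(t)\bigr)+\kappa,\qquad t=w_z.\tag{2}$$

Here $\kappa>0$ is the increment of the closing toggle of $au$ if $au$ is a side of $P_m$ that is open at $t$. Otherwise $\kappa=0$. The edge $az$ contributes nothing, because neither $u$ nor $m$ is a light apex for it. All four terms of (2) are non-negative.

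**Lemma B.1** *After $\tilde O(n)$ preprocessing, the numbers $E_\gamma(t)$ and $R_\gamma(t)$, and the maximal interval containing $t$ on which $X_\gamma$ is constant, can be found in $\tilde O(1)$ time. The functions $G_{\beta_m}$, restricted to $t\ge s_m$, have $O(n)$ linear pieces in total.*

**Proof: [Lemma B.1]** The slope and the intercept of $\Lambda_{X_\gamma(t)}$ are step functions of $t$. We store their jumps in a persistent balanced tree with prefix sums.

For $\beta_m$, insert the jumps of the smaller child into the tree of the larger child, and add $B_m$ to the initial slope. This represents $G_{\beta_m}$, and $s_m$ is found by binary search. Then delete the jumps at positions at least $s_m$, and insert one jump at $s_m$ to the constant $C_{\beta_m}$.

Each vertex creates one jump, which is moved $O(\log n)$ times and deleted at most once. The deleted jumps delimit the pieces in the second claim. □

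### B.2 Handles

The solution of a state is built from $P_3$ by a sequence of default insertions and flips, which we call its *history*. We refer to the two half-planes of an edge as its *banks*.

The handle contains the level, the value, the last label, the quadrilateral $Q$, the edges that a continuation would flip, and two persistent dictionaries. For each edge of $P_3$, and for each edge of each triangle created by a flip, we make the following entries, overwriting older ones.

a. The triangle and the current level are stored under the edge and the bank.

b. If the edge is at that time a side $\beta_q$, its apex is stored under $q$.

A flip causes a constant number of updates.

**Lemma B.2** *Suppose we are given the handle of a state of level $\ell$, a level $j\ge\ell$, and an edge of $S_j$. Then the triangles of $S_j$ on this edge can be found in $\tilde O(1)$ time.*

**Proof: [Lemma B.2]** We first show how to determine, for any $q\ge4$, whether $\beta_q$ has a light apex just before $q$ is inserted, and if so which one. By Property A.1, an entry under $q$ answers this. Without an entry, the answer comes from the default insertion at the parent bridge. An open bridge passes its apex to both children. A closed bridge $\beta_m=uv$ with $u<v$ gives $mv$ the light apex $u$, and gives $um$ an apex that is not light.

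We find the nearest ancestor with an entry by one predecessor search on each of $O(\log n)$ heavy paths, and descend from it. On a heavy path, the apex is passed on as far as the first closed bridge. From a closed bridge onwards the descent does not depend on the state. We can therefore precompute a pointer from each bridge, assumed closed, to the next closed bridge on its heavy path, together with the $2^i$-th iterates of these pointers. The descent takes $\tilde O(1)$ time.

Now consider a bank of an edge $pq$ with $p<q$. If it has an entry, take the stored triangle. Otherwise take the first triangle that occupied this bank. That triangle was created by the default insertion of $q$, which we can determine as above. The only exception is the outer bank of a bridge $pq=\beta_m$, where it is the ear $pqm$.

Let the triangle taken be $pqr$, created at level $j_0$. Since then only default insertions have changed this bank. By Property A.1, they can do so only if $p<r$ and $qr$ is a side of $P_{j_0}$. In that case follow the spine of $q$ from $qr$ to the first bridge that is closed at $w_p$ or is a side of $P_j$. This bridge and $p$ span the required triangle. □

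Consequently, in $\tilde O(1)$ time we can *test* any specified swap option, that is, decide whether it exists and compute its increment. We can also create the handle of its result in this time.

### B.3 Queries on Paths of Bridges

Let $\gamma=um$ be a bridge with $4\le u<m$. One child of $\beta_u$ lies on the same spine of $u$ as $\gamma$. Denote the other child by $au$ and call it the *partner* of $\gamma$. Let $H_\gamma(t)$ be the expression (2) for this $a$, with $\kappa=0$.

**Lemma B.3** *After $\tilde O(n)$ preprocessing, the following holds. Suppose we are given $t$, $\sigma$, and a downward path of bridges that are all open at $t$. Then the $r$ bridges $\gamma=um$, $u<m$, on the path that satisfy any chosen one of the following conditions can be listed in $\tilde O(1+r)$ time:*

a. *$C_\gamma-G_\gamma(t)\le\sigma$;*

b. *$\gamma$ has a partner and $H_\gamma(t)\le\sigma$;*

c. *condition (b) holds and the partner is closed at $t$;*

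d. *$\xi R_\gamma(t)+\eta w_m\le\sigma$, where $\xi$ and $\eta>0$ are part of the query.*

**Proof: [Lemma B.3]** It suffices to treat an interval of one heavy path. Let its non-terminal bridges, from the top, be $\gamma_i=\beta_{q_i}$. Let $\gamma_i'$ be the child of $\gamma_i$ off the path. Define

$$g_i(t)=\bigl(B_{q_i}+R_{\gamma'_i}(t),\ E_{\gamma'_i}(t)-tR_{\gamma'_i}(t)\bigr),\qquad (x_i,y_i)=\sum_{l\ge i}g_l(t).$$

On an interval of open bridges, the differences $R_{\gamma_i}(t)-x_i$ and $E_{\gamma_i}(t)-(tx_i+y_i)$ do not depend on $i$. Also $H_\gamma(t)=c_\gamma-td_\gamma-E_\gamma(t)$, where

$$c_\gamma=w_mw_uw_a+E_\gamma(w_a),\qquad d_\gamma=w_uw_m-w_a(w_m-w_u).$$

Each query therefore asks for the points in an index range that lie on or above a line. The points are $(x_i,\,y_i-C_{\gamma_i})$ for (a), $(x_i+d_{\gamma_i},\,y_i-c_{\gamma_i})$ for (b) and (c), and $(x_i,\,-w_m)$ for (d). For (c), a point is present only when the partner is closed.

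Since $w_a\le w_u$, we have $0<d_{um}\le w_uw_m\le B_m$. The parent of $um$ is $\beta_m$, so $x_i<x_i+d_{\gamma_i}\le x_{i-1}$. In each point set, the first coordinate is thus strictly decreasing in $i$.

We store each set in the manner of Overmars and van Leeuwen (1981), using a balanced binary tree on the indices. A node stores the sum of the $g_i$ in its range and the upper common tangent of the points of its two children. Its coordinates omit the $g_l$ beyond its range, which only translate all its points. An empty child is skipped.

The extreme point of a subtree in an upward direction is found by one descent, comparing with the stored tangents. The common tangent of two horizontally separated sets is found by descending in each of them. At each step, one extreme point query tells whether the other set has a point above the stored tangent, and this determines the child that contains a point of tangency. A change to one $g_i$, or to the presence of one point, affects only the ancestors of its leaf. It is therefore processed in $\tilde O(1)$ time.

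As $t$ increases, $g_i(t)$ changes only at the jumps of $\gamma'_i$, and the presence of a point changes at most once. These are $O(n\log n)$ changes over all heavy paths. We process them in order and retain all versions by path copying. A query selects the version for $t$, splits its range into $O(\log n)$ subtrees, and enters a subtree only if its extreme point qualifies. □

## Appendix C. Proof of Correctness of the Lazy Algorithm

**Proof: [Lemma 4.1]** Let $S$ be the state and $S'$ the skeleton of level $\ell$ before the flip. The *region* of a triangle of either skeleton consists of that triangle and the parts of $P_n$ cut off by those of its edges that are sides of $P_\ell$. Default insertions never remove a diagonal, and their effect in a region depends only on its triangle. So the default runs of $S$ and $S'$ agree in the regions of all triangles outside $Q$.

Consider an option at $m>\ell$ that satisfies neither (b) nor (c). The vertex $m$ lies in one of these common regions. A toggle flips two triangles of that region. A shift either does the same or flips a diagonal separating two regions. In the second case the diagonal is not an edge of $Q$, so both regions are common. The existence and the increment of the option are therefore the same in both runs. □

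In the remainder, a state and its default run are fixed. An option is *cheap* if its increment is at most $\sigma$.

### C.1 Options in a Cone

**Definition C.i [Cone and Surface Options]** A *cone* $(\gamma,z)$ is a side $\gamma$ with a light apex $z$ in some skeleton of the default run. Put $t=w_z$. A bridge is *reached* if it is $\beta_m$ for some $m\in X_\gamma(t)$, or if it belongs to the frontier of $X_\gamma(t)$.

The *surface options* of the cone are the toggles of the reached non-terminal bridges and the shifts with pivot $zu$, where $u\in X_\gamma(t)$. The following surface options are *simple*:

a. every opening toggle;

b. the closing toggle at $m$, if $X_{\beta_m}(t)=X_{\beta_m}(s_m-1)$;

c. a shift with moved bridge $um$ and far vertex $a$, if $\kappa=0$ and $X_{um}(t)=X_{um}(w_a)$. □

For a surface shift, the bridges $um$ and $au$ lie on opposite spines of $u$. We have $\kappa=0$ exactly when $au$ is closed at $t$. If $a<u$, then $au$ is the partner of $um$.

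**Lemma C.1** *After $\tilde O(n)$ preprocessing, the $r$ cheap simple options of any cone can be listed in $\tilde O(1+r)$ time.*

**Proof: [Lemma C.1]** We describe the simple options of all cones by $O(n)$ *records*. A record names an option and has an anchor bridge, an interval and a linear function. It applies when its anchor is reached and $t$ lies in its interval, and its function then gives the increment.

For a toggle at $m$ the anchor is $\beta_m$. The opening toggles need $O(n)$ records by Lemma B.1. A simple closing toggle needs one record.

For a shift the anchor is $\beta_u$. Fix $a,u,m$ with $a<m$ and $u<m$. Given that $\beta_u$ is reached, these vertices define a simple shift exactly when:

a. $\beta_u$ and the bridges on the spine of $u$ down to $\beta_m$ are open at $t$;

b. $au$ is the first bridge closed at $t$ on the opposite spine;

c. $X_{um}(t)=X_{um}(w_a)$.

These conditions define an interval of $t$, on which (2) is linear by (1). If $a<u$, then $a$ is determined by $um$, which gives $O(n)$ triples. If $a>u$, then $X_{um}(w_a)$ is empty, so $um$ is also the first closed bridge on its spine. As $t$ decreases, the first closed bridge of a spine only moves down. The number of such triples for $u$ is thus at most the total length of its two spines, and they are found by one merge. This again gives $O(n)$ triples.

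For every record, and every heavy path that meets the path from the root to its anchor, we store a copy of the record at the lowest common bridge $\gamma'$ of the two paths. We restrict the interval of this copy to those $t$ at which all bridges from $\gamma'$ to the anchor, the anchor excluded, are open.

For a query $(\gamma,t)$, the reached bridges on the heavy path of $\gamma$ form an interval $J$. A record applies exactly when it has a copy at a bridge of $J$ whose interval contains $t$. The cheap options are therefore found by a range tree query with a half-plane condition. □

**Lemma C.2** *Given the cheap simple options of a cone, all its $r$ cheap surface options can be listed in $\tilde O(1+r)$ time. If there is no cheap simple option, then $r=0$.*

**Proof: [Lemma C.2]** Let the closing toggle at $m$ be cheap and not simple. Its increment is at least $E_{\beta_m}(s_m-1)-E_{\beta_m}(t)$. By (1), a proper descendant of $m$ has a cheap closing toggle on the surface. Repeating this argument, we arrive at a cheap simple one.

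Let $U$ be the union of the paths from $\gamma$ to the bridges of the cheap simple closing toggles. All bridges of $U$ are open at $t$, and $U$ contains the bridge of every cheap closing toggle on the surface. We split $U$ into disjoint intervals of heavy paths, at most $O(\log n)$ per simple toggle. Lemma B.3(a) then lists all the cheap closing toggles.

Now consider a cheap shift that is not simple, with moved bridge $um$ and far vertex $a$. One of the following cases applies.

a. *$um$ is closed at $t$.* Both sets $X_{um}$ are empty, so $\kappa>0$ and $au$ has a cheap closing toggle. The bridge $um$ is the first closed bridge on the opposite spine of $u$. We test this candidate for both ends of the bridge of every cheap closing toggle.

b. *$um$ is open at $t$, and $a>u$.* Then $E_{um}(w_a)=C_{um}$, so by (2) the closing toggle of $um$ is cheap. For every cheap closing toggle, we test the shift that moves its bridge.

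c. *$um$ is open at $t$, $a<u$, and $\kappa=0$.* Then $X_{um}(t)\ne X_{um}(w_a)$, and (1) shows that $um\in U$. Remove from $U$ the bridges that share an end with $\gamma$; they form a prefix of each interval. Each remaining bridge whose partner is closed is moved by a surface shift of increment $H_{um}(t)$. Lemma B.3(c) lists the cheap ones.

d. *$um$ is open at $t$, $a<u$, and $\kappa>0$.* Then $au=\beta_q$ has a cheap closing toggle, of increment $\kappa$. For each such toggle with $\beta_q\ne\gamma$, consider the reached open bridges $um$ on the opposite spine of $u$ with $u<m<q$. They form a path, and each is moved by a surface shift of increment $H_{um}(t)+\kappa$. Lemma B.3(b) lists the cheap ones.

We perform $O(\log n)$ tests and queries per cheap closing toggle, and the queries return only cheap surface options. In each of the four cases the cone has a cheap closing toggle, and hence a cheap simple one. This proves the last claim. □

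### C.2 Options below a Closed Bridge

Let $q$ be inserted as an ear in the default run. Let $I(q)$ be the set of options at proper descendants of $q$, excluding the shifts with pivot $\beta_q$. These options are flips inside the part of the polygon cut off by $\beta_q$. Hence $I(q)$ and its increments depend only on $q$. We have two decompositions.

**(D1)** The options at vertices below the side of a cone $(\gamma,z)$ are the surface options, the shifts whose pivot joins $z$ to an end of $\gamma$, and the sets $I(q)$ for the frontier bridges $\beta_q$. Indeed, no shift has such a $\beta_q$ as its pivot, because its far vertex would be $z$, which is lighter than both ends of $\beta_q$.

**(D2)** Let $\beta_q=uv$ with $u<v$. Then $I(q)$ consists of:

a. the surface options of the cone $(qv,u)$;

b. the toggle of $uq$, if $uq$ is not terminal, and the shifts with pivot $uq$;

c. the sets $I(q')$, where $\beta_{q'}$ is $uq$ or a frontier bridge of that cone.

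**Lemma C.3** *After $\tilde O(n)$ preprocessing, the $r$ cheap options in $I(q)$ can be listed in $\tilde O(1+r)$ time. The same holds for the union of the sets $I(q)$ over the frontier of a cone.*

**Proof: [Lemma C.3]** The *items* of $q$ are the simple options in (D2a), the options in (D2b), and one *portal* for each $q'$ in (D2c). The value of an option is its increment. The value of the portal $q'$ is $\mu(q')$, where $\mu(q')$ is the least value of an item of $q'$, or infinity if there is no item. By Lemma C.2 and induction, $I(q)$ has a cheap option exactly when $\mu(q)\le\sigma$.

The shifts in (D2b) move bridges on the two spines of $q$. Over all $q$, there are thus $O(n)$ options in (D2b). We evaluate them from the triangle $uvq$, following the spines as in Lemma B.2. We keep them in a sorted list together with the portal of $uq$.

The frontier portals are added as records to the structure of Lemma C.1. The record of $q'$ has the anchor $\beta_{q'}$, the interval $t\ge s_{q'}$, and the constant function $\mu(q')$. We process the vertices from the heaviest to the lightest, so that the records needed for $q$ are present when $q$ is processed. The cheap items of $q$, and the cheap frontier portals of any cone, can then be listed in $\tilde O(1)$ time per item. Binary search on $\sigma$, with queries stopped after two answers, gives $\mu(q)$ and the second least value $\mu'(q)$.

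If $\mu(q)<\mu'(q)$ and the least item is a portal $q'$, we let $q$ point to $q'$. We store the $2^i$-th iterates of these pointers, each with the minimum of $\mu'$ over the vertices it skips.

To answer a query with $\mu(q)\le\sigma$, first jump over all vertices whose only cheap item is a portal. This takes $\tilde O(1)$ time and, by Lemma C.2, loses no cheap option. At the vertex reached, list the cheap items, apply Lemma C.2 to its cone, and recurse into the cheap portals. Every call either reports an option or makes at least two further calls. There are thus at most $2r$ calls. □

### C.3 Shifts with a Given Pivot

**Lemma C.4** *Suppose we are given all $r_0$ cheap closing toggles of a state, and an edge $zu$ of the state with $z<u$. Then the $r$ cheap shifts with pivot $zu$ can be listed in $\tilde O(1+r_0+r)$ time.*

**Proof: [Lemma C.4]** Put $t=w_z$ and treat each bank separately. Let $zum_0$ be the first triangle on that bank in the default run, if there is one. There are shifts from this bank only if $um_0$ is then a side that is open at $t$. In that case, let $um_0,um_1,\dots,um_h$ be the spine of $u$ from $um_0$ down to the first bridge closed at $t$. The possible shifts are at $m_1,\dots,m_h$, and the one at $m_i$ moves $um_i$.

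For each given toggle at a vertex below $um_1$, *mark* the largest $i\le h$ such that the vertex lies below $um_i$. Mark $h$ as well. We test the marked indices directly.

Suppose that an unmarked index $i$ has a cheap shift with far vertex $a$. Let $e>i$ be the next marked index. Apply (1) to $um_i$ with $t'=w_a$. By (2), all vertices of $D$ have cheap closing toggles, so they all lie below $um_e$. In particular $a<u$, since otherwise $um_i$ would be closed at $w_a$ and $D$ would be $\{m_{i+1}\}$.

The vertex on the far bank can only be replaced by a newly inserted vertex, which is heavier than $u$. Hence the indices whose far vertex is lighter than $u$ form a prefix, on which this vertex $a$ is constant. The term $\kappa$ is also constant there, because an open side $au$ remains a side until $a$ is replaced. We find the prefix by binary search. If $a<z$, it has no shifts. Otherwise every index in it has one.

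For any unmarked $i$ in the prefix, with next marked index $e$, we have

$$E_{um_i}(w_a)-E_{um_i}(t)\ \le\ (w_a-t)\bigl(R_{um_i}(t)-R_{um_e}(t)\bigr)+E_{um_e}(w_a)-E_{um_e}(t).\tag{3}$$

This follows from $E_{um_i}(w_a)\le\Lambda_X(w_a)$ for

$$X=\bigl(X_{um_i}(t)\setminus X_{um_e}(t)\bigr)\cup X_{um_e}(w_a).$$

If the shift is cheap, then $D$ lies below $um_e$. So $X=X_{um_i}(w_a)$, and (3) is an equality.

Substituting the right side of (3) into (2) therefore gives an estimate that is at most $\sigma$ exactly for the cheap shifts. On a maximal run of unmarked indices, this estimate is a constant plus

$$(w_a-t)\,R_{um_i}(t)+\bigl(w_u(w_a-t)+t\,w_a\bigr)\,w_{m_i}.$$

One query of Lemma B.3(d) handles each of the at most $r_0+1$ runs. □

**Proof: [Lemma 4.2]** We test the continuations directly. Next, consider each non-terminal edge $\gamma=\beta_q$ of $Q$ that is a side of $P_\ell$.

If $\gamma$ has a light apex, we apply Lemmas C.1, C.2 and C.3 to its cone. By (D1), this finds all cheap options below $\gamma$, except for shifts whose pivot joins the apex to an end of $\gamma$.

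Otherwise $q$ is inserted as an ear. We test its toggle and apply Lemma C.3 to $I(q)$. This finds all cheap options below $\gamma$, except for shifts with pivot $\gamma$.

Together with the inherited options, we now have all cheap toggles of the state. Every cheap native option still missing is a shift whose pivot is an edge of $Q$ or its new diagonal. We apply Lemma C.4 to these at most five edges, and remove duplicates by sorting. There is a constant number of steps, and each takes $\tilde O(1+|L|)$ time. □
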